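# Counting quantifiers in induction for lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many quantifiers are needed in induction formulas for lists. First we determine the exact numbers of clauses, and of universal quantifiers per clause, with which $j$-step induction proves $m$-step induction for an uninterpreted predicate. This confirms a conjecture of Hetzl and Vierling. Secondly, in the language of the list constructors and concatenation, we give for every $k$ a true disequation that is not provable by induction on universal or existential formulas with at most $k$ list quantifiers and no element quantifiers. The size and the parameters of the induction formulas are unrestricted. For these disequations the bound is tight up to a constant factor.

## 1 Introduction

This article concerns the induction formulas needed to prove simple facts about lists. In automated inductive theorem proving (AITP) a goal must often be strengthened before an induction succeeds. A common strengthening is to quantify some variables of the induction formula universally. Each additional quantifier enlarges the search space, so one would like to know how many are needed.

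Hetzl and his coauthors analyze AITP methods by bounding them with weak theories of induction and constructing non-standard models of these theories [5, 6, 7]. Most of this work concerns natural numbers, where the study of quantifier-free induction goes back to Shoenfield [13]. For instance, Hetzl and Weiser [6] compare induction on atoms, literals and clauses in arithmetic.

The closest work is that of Hetzl and Vierling on lists [5]. They prove that quantifier-free induction with steps smaller than $m$ does not simulate $m$-step induction. They also prove that quantifier-free induction, with any step sizes, does not yield right cancellation of concatenation. Both obstacles disappear when universal quantifiers are allowed, and their proof of right cancellation quantifies only two list variables. This leaves open whether some fixed number of list quantifiers suffices for all true quantifier-free statements about concatenation. An undecidability argument cannot rule this out, since the truth of such statements is decidable by Makanin's theorem [10].

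After the preliminaries in Section 2, we extend both lower bounds to quantified formulas. In Section 3 we determine the exact cost of simulating big-step induction by conjunctions of universally quantified clauses. In particular we prove Conjecture 3.14 of [5]. Section 4 contains the main result, which concerns the formula
$$X_1\cdots X_n\,Z\;\neq\;Z\,(yX_1)\cdots(yX_n).$$
Here $y$ is an element and the other variables are lists. The formula is true because the right-hand side is longer. We show that $2n+2$ list quantifiers suffice to prove it, whereas $k$ do not if $n\geq 500(k+2)$. The lower bound applies to universal and to existential induction formulas in the language of the constructors and concatenation. These may have arbitrary parameters of both sorts, but they may not quantify over elements.

The construction draws on several known ideas. Securing one induction axiom at a time follows Paris and Wilkie's treatment of the pigeonhole principle [11]. Words indexed by real intervals come from the theory of real trees [1, 2], and inserting material along the orbits of a rotation is Denjoy's device [3]. The proof of Lemma 4.9 adapts the factorization method for word equations [8, 12], and Lemma 4.10 is a version of the defect theorem [9].

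## 2 Preliminaries

In this section we fix the theories of lists and the algebraic notions used in the construction of models.

### 2.1 Lists and induction

We work in classical two-sorted first-order logic with equality, with the theories of [5]. In formulas, lower-case variables range over elements and upper-case variables over lists. The language $\mathcal L_0$ has the symbols $\mathit{nil}$ and $\mathit{cons}$, and we write $xX$ for $\mathit{cons}(x,X)$. The theory $T_0$ has the axioms
$$xX\neq \mathit{nil},\qquad xX=yY\to x=y\wedge X=Y.$$
The language $\mathcal L_A$ adds a unary predicate $A$ on lists to $\mathcal L_0$. The language $\mathcal L_1$ instead adds concatenation, written by juxtaposition and bracketed to the right. The theory $T_1$ extends $T_0$ by $\mathit{nil}\,Y=Y$ and $(xX)Y=x(XY)$.

**Definition 2.1.** For $m\ge1$ and a formula $\varphi(X)$, possibly with parameters, $I_m\varphi$ is the universal closure of
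$$\Big(\bigwedge_{0\le i<m}\forall x_1\dots x_i\,\varphi(x_1\cdots x_i\mathit{nil})\wedge\forall X\,\forall x_1\dots x_m\big(\varphi(X)\to\varphi(x_1\cdots x_mX)\big)\Big)\to\forall X\varphi(X).$$
The theory $\Phi\text{-IND}_m$ consists of the $I_m\varphi$ with $\varphi\in\Phi$. We omit the index when $m=1$.

Induction on literals, with any step size, proves *case analysis*: every list is $\mathit{nil}$ or of the form $xX$. Indeed, for a list $Z$ of neither form, the literal $X\ne Z$ would satisfy the premises of induction.

### 2.2 Monoids

If $u=vpw$ in a monoid, then $p$ is a *factor* of $u$, and this factorization is an *occurrence* of $p$. The factor is a *prefix* if $v=1$ and a *suffix* if $w=1$. An *atom* is an element other than $1$ that is not a product of two elements other than $1$.

**Definition 2.2.** A *Levi monoid* is a cancellative monoid in which $uv=1$ implies $u=v=1$, and in which, of any two prefixes of an element, one is a prefix of the other.

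In a Levi monoid we regard the prefixes of $u$ as linearly ordered *positions*, so that an occurrence is an interval of positions. A factor of $p_1\cdots p_e$ has the form $p_1'\cdots p_e'$ with $p_i'$ a factor of $p_i$.

A submonoid $N\subseteq N'$ is *existentially closed* in $N'$ if every existential sentence of the language of monoids, with parameters in $N$, that holds in $N'$ also holds in $N$. This is the case whenever $N'$ lies between $N$ and an ultrapower of $N$.

### 2.3 Real words

Let $K$ be a cancellative monoid and fix a set of colours. A *real word* $u$ over $K$ consists of a real *length* $|u|\ge0$, a colour for every $t\in[0,|u|)$, and a *block* $u(t)\in K$ for every $t\in[0,|u|]$. The product $uv$ is obtained by placing $v$ after $u$, with the block $u(|u|)\,v(0)$ at the common point. Real words form a cancellative monoid $R(K)$, and we identify $K$ with the words of length $0$.

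**Lemma 2.3.** Let $\Sigma^*$ be a free monoid. Then $R(\Sigma^*)$ is a Levi monoid in which $u=vuw$ implies $v=w=1$. Every $u$ has only finitely many factors of length $|u|$.

*Proof.* A prefix of $u$ is specified by a point $t\in[0,|u|]$ and a prefix of $u(t)$. This gives the first claim. A factor of length $|u|$ arises by deleting letters from the beginning of the first block and from the end of the last block. This gives the other two. ∎

## 3 Big-step induction

The simulation of $m$-step induction in [5, Lemma 3.3] uses $m$ conjuncts with up to $m-1$ quantifiers each. In this section we show that, when the conjuncts are universally quantified clauses, all $m$ are needed, while about half of the quantifiers can be saved.

**Definition 3.1.** For $c\ge1$ and $k\ge0$, let $\mathrm{Cl}_{c,k}$ consist of the conjunctions of at most $c$ formulas, each an $\mathcal L_A$ clause preceded by at most $k$ universal quantifiers of either sort.

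**Theorem 3.2.** Let $m\geq2$ and let $J$ be a set of triples $(j,c,k)$ with $j,c\ge1$ and $k\ge 0$. Then
$$T_0+\bigcup_{(j,c,k)\in J}\mathrm{Cl}_{c,k}\text{-IND}_j\vdash I_mA$$
if and only if some $(j,c,k)\in J$ satisfies, with $g=\gcd(j,m)$,
$$g=m\quad\text{or}\quad(cg\ge m\ \text{ and }\ 2k>m-g).\tag{$*$}$$

We begin with the simulation.

**Lemma 3.3.** If $(*)$ holds, then $T_0+\mathrm{Cl}_{c,k}\text{-IND}_j\vdash I_mA$.

*Proof.* We argue in a model that satisfies the premises of $I_mA$. Call a list *standard* if it has the form $x_1\cdots x_i\mathit{nil}$ with $i\in\mathbb N$. All standard lists satisfy $A$. If $g=m$, then $j$-step induction on $A(X)$ suffices. Otherwise define, for $i\in\mathbb Z$,
$$A_i(X):=\begin{cases}\forall x_1\dots x_{-i}\;A(x_1\cdots x_{-i}X)&\text{if }i\le0,\\ \forall x_1\dots x_i\,\forall Y\,(X\ne x_1\cdots x_iY\vee A(Y))&\text{if }i>0.\end{cases}$$
These formulas hold for standard lists, and $T_0$ gives $A_i(X)\to A_{i+1}(xX)$.

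We also have $A_i(X)\to A_{i-m}(X)$. For $i\le0$ this follows from the step premise. For $i>0$, case analysis shows that $X$ is standard or $X=x_1\cdots x_iY$. In the second case $A(Y)$ holds, hence so does $A(z_1\cdots z_mY)$ for all $z_1,\dots,z_m$. This yields $A_{i-m}(X)$.

Let $P=\{-k,-k+g,\dots,-k+m-g\}$ and $\varphi=\bigwedge_{i\in P}A_i$. By $(*)$ we have $\varphi\in\mathrm{Cl}_{c,k}$. Assume $\varphi(X)$ and let $i\in P$. Choose $i'\in P$ with $i'\equiv i-j\pmod m$. Since $i'>i-m$, we have $i'\ge i-j$. The two implications above give $A_{i-j}(X)$ and then $A_i(x_1\cdots x_jX)$. Thus $j$-step induction proves $\forall X\varphi(X)$. Finally, $\forall XA_{-k}(X)$ and case analysis give $\forall XA(X)$. ∎

For the converse we use the structure of [5, Definition 3.8], which we denote by $M^m$. Its elements are the natural numbers. Its lists are the finite sequences and the sequences $wN_t$, where $w$ is finite and $N_t=(t,t+1,\dots)$. The predicate $A$ fails exactly at the $N_t$ with $m\mid t$. This structure satisfies $T_0$ and refutes $I_mA$.

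**Lemma 3.4.** Let $\psi(X)=\exists\vec z\,\theta$, where $\vec z$ consists of at most $k$ variables of either sort and $\theta$ is a conjunction of literals with parameters in $M^m$. Suppose that no finite sequence satisfies $\psi$. Then there is an integer $i$, with $i=0$ or $-k\le i<k$, such that $m\mid t+i$ for all but finitely many $t$ with $M^m\models\psi(N_t)$.

*Proof.* We may assume that there are infinitely many such $t$. Every list term has the form $s_1\cdots s_eZ$, where the *root* $Z$ is a variable, a parameter or $\mathit{nil}$. Join two roots if they are the roots of the two sides of an unnegated equation of $\theta$. Let $\mathcal C$ be the connected component of $X$.

Call $t-|w|$ the *index* of $wN_t$; it does not depend on the representation. In any solution with $X=N_t$, a term rooted in $\mathcal C$ has an infinite value of index $t+i$, where $i$ depends only on the term. Hence $\mathcal C$ contains neither parameters nor $\mathit{nil}$.

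Suppose that $\theta$ has no literal $\neg A(S)$ with $S$ rooted in $\mathcal C$. Take a solution with $X=N_t$ and a large $T$. In the values of the variables in $\mathcal C$, replace the suffix $N_T$ by the one-element sequence $(T)$. This operation is injective and commutes with $\mathit{cons}$. The terms rooted in $\mathcal C$ now satisfy $A$, and for large $T$ their values differ from those of all other terms. We have obtained a finite sequence satisfying $\psi$, a contradiction.

So there is such a literal. In a solution with $X=N_t$, the value of $S$ is $N_{t+i}$ with $m\mid t+i$. Along a path of equations from $X$ to $S$, a number can enter or leave the sequence only as the value of an element term. There are $|i|$ numbers that occur in exactly one of $N_t$ and $N_{t+i}$. For large $t$ they are not parameters, so $\vec z$ contains at least $|i|$ element variables. If $i>0$, the root of $S$ is not $X$, so $\vec z$ also contains a list variable. ∎

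*Proof of Theorem 3.2.* By Lemma 3.3 it remains to show that $(*)$ holds whenever $M^m$ refutes $I_j\varphi$ for some $\varphi\in\mathrm{Cl}_{c,k}$. Fix parameters for which the premises hold and the conclusion fails. Then all finite sequences satisfy $\varphi$, and for some $t$ we have $\neg\varphi(N_{t+ej})$ for all $e\in\mathbb N$.

The numbers $t+ej$ meet $m/g$ residue classes modulo $m$, each infinitely often. The formula $\neg\varphi$ is a disjunction of at most $c$ formulas to which Lemma 3.4 applies. Among the resulting integers $i$ there must therefore be $m/g$ distinct ones that are congruent modulo $g$. Hence $cg\ge m$. If $g<m$, there are at least two of them, so $k\geq1$ and $m-g\le2k-1$. ∎

Condition $(*)$ fails whenever $c=1$ and $j<m$. This proves Conjecture 3.14 of [5]: induction on universally quantified clauses with steps smaller than $m$ does not prove $I_mA$. For one-step induction the exact cost is $m$ clauses with $\lceil m/2\rceil$ quantifiers each.

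## 4 List quantifiers and concatenation

The previous section used an uninterpreted predicate. We now turn to statements that involve only the constructors and concatenation.

**Definition 4.1.** The class $\forall^k$ consists of the formulas $\forall Y_1\dots Y_j\,\theta$, where $j\le k$, the $Y_i$ are list variables, and $\theta$ is a quantifier-free $\mathcal L_1$ formula. The class $\exists^k$ is defined dually. For $n\ge1$, the formula $C_n$ is
$$X_1\cdots X_n\,Z\neq Z\,(yX_1)\cdots(yX_n).$$

We first prove $C_n$ with linearly many quantifiers, using the usual transformations of quadratic word equations [4].

**Lemma 4.2.** $T_1+\forall^{2n+2}\text{-IND}\vdash C_n$.

*Proof.* Quantifier-free induction gives $X\mathit{nil}=X$, associativity and left cancellation. Next we show that two prefixes $P,Q$ of a list are comparable. Assume they are not, and consider
$$\forall U\,\forall V\,\neg(P=UX\wedge Q=UV).$$
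This holds for $X=\mathit{nil}$. If $P=U(xX)$ and $Q=UV$, then $V\ne\mathit{nil}$, and by left cancellation $V$ begins with $x$. Moving $x$ into $U$ proves the induction step. But the formula fails for $X=P$, a contradiction.

A *pattern* is a pair $(S,T)$ of products of variables among $Y_1,\dots,Y_{2n+1}$ such that neither product repeats a variable and the variables of $S$ form a proper subset of those of $T$. A *solution* assigns non-empty lists to these variables so that $S=T$. A counterexample to $C_n$ solves a pattern: use a separate variable for each copy of the one-element list $y\,\mathit{nil}$, and omit the empty lists.

Given a solution, let $P$ and $Q$ be the first variables of $S$ and $T$. If they are the same variable, cancel it. Otherwise there are two cases.

- If $Q=PQ'$, substitute $PQ$ for $Q$, assign $Q'$ to $Q$, and cancel the initial $P$. Delete $Q$ if $Q'=\mathit{nil}$.
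- If $P=QP'$ with $P'\ne\mathit{nil}$, substitute $QP$ for $P$, assign $P'$ to $P$, and cancel the initial $Q$.

If $Q$ does not occur in $S$, then in the first case $P$ disappears from $S$ and remains in $T$. In all other situations the set of variables occurring only in $T$ is unchanged. Thus we obtain a solution of a pattern, whose common value arises from the old one by deleting a non-empty prefix.

Consider the $\forall^{2n+2}$ formula saying that there are no $U,Y_1,\dots,Y_{2n+1}$ that solve some pattern $(S,T)$ and satisfy $X=UT$. It holds for $X=\mathit{nil}$. If $xX=UT$ for some solution, we may assume $U\neq\mathit{nil}$ by the transformation above, and then cancel $x$. By induction the formula holds for all $X$, so no pattern has a solution. ∎

The rest of this section shows that linearly many list quantifiers are necessary.

**Theorem 4.3.** Let $k\ge0$ and $n\ge500(k+2)$. Then
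$$T_1+\exists^k\text{-IND}+\bigcup_{m\ge1}\forall^k\text{-IND}_m\ \nvdash\ C_n.$$

We start from a monoid of real words that refutes $C_n$. A definable subset of it may lack a minimal element. We then adjoin a limit from an ultrapower and turn the infinitesimal words at its ends, and at the ends of its witnesses, into words over new letters. This is possible because few quantifiers produce few such words, and few words lie in a free submonoid.

Fix $k$ and $n$ as in the theorem and put $s=6(k+2)$. Let $q$ be the least positive integer with $d:=q^2-2>72s$. Then $d\le72s+2\sqrt{72s+2}+1\le n$. Let
$$\Lambda=\mathbb Z+\mathbb Z\sqrt2,\qquad \Lambda_0=\{i+h\sqrt2\in\Lambda: i\equiv qh \pmod d\}.$$
The *height* of $i+h\sqrt2$ is $h$. The *colour* of a real number $x$ is the coset $x+\Lambda_0$. The set $\Lambda$ is the union of the $d$ distinct colours of $0,\dots,d-1$.

Let $\Lambda^+$ be the set of points of $\Lambda$ of non-negative height. For $\tau\in\Lambda_0$, let $E_\tau$ be the set of $x$ such that exactly one of $x$ and $x+\tau$ lies in $\Lambda^+$. If $\tau$ has height $h$, then $E_\tau$ consists of the points of $\Lambda$ whose heights lie in a range of $|h|$ consecutive integers. In particular, it meets every bounded interval in a finite set.

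**Lemma 4.4.** Let $\tau\in\Lambda_0$ have height $h$, and suppose that $E_\tau$ misses an open interval of length $\ell>0$. Then

1. $\ell|h|\le9$;
2. if $0<|\tau|\le1$, then $|\tau|>2s\ell$.

*Proof.* For (1) we may assume $h\ne0$. The denominators $1,2,5,12,\dots$ of the convergents of $\sqrt2$ grow by factors less than $3$. So there is a reduced fraction $p/r$ with $r\le|h|<3r$ and $|\sqrt2-p/r|<r^{-2}$. A translate of $E_\tau$ contains $\mathbb Z+\{0,\sqrt2,\dots,(r-1)\sqrt2\}$, which has a point within $1/r$ of every multiple of $1/r$. Hence $\ell\le3/r<9/|h|$.

For (2), write $\tau=i+h\sqrt2$. We have $h\ne0$, since otherwise $\tau\in d\mathbb Z$. The integer $i^2-2h^2$ is non-zero and divisible by $d$. Therefore
$$72s<d\le|\tau|\,|\tau-2h\sqrt2|\le4|h||\tau|\le36|\tau|/\ell.\qquad∎$$

We can now define the monoids that form the stages of the construction.

**Definition 4.5.** A *frame* $F=(K,D,W)$ consists of a cancellative monoid $K$, a union $D\supseteq\Lambda$ of finitely many colours, and a map $W:\mathbb R\to K$ that equals $1$ outside $D$ and satisfies
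$$W(x)\ne W(x+\tau)\iff x\in E_\tau\qquad(\tau\in\Lambda_0).$$
For $x<y$ in $D$, the *segment* $\langle x,y\rangle$ is the following real word of length $y-x$. Its colour at $t$ is that of $x+t$. Its first and last blocks are $1$, and its block at any other point $t$ is $W(x+t)$.

The monoid $N(F)\subseteq R(K)$ is generated by $K$ and the segments. The frame is *free* if $K=\Sigma^*$ for a countably infinite set $\Sigma$ of *letters*.

Note that $W$ takes only finitely many values. We write $[x,y\rangle=W(x)\langle x,y\rangle$ and $\langle x,y]=\langle x,y\rangle W(y)$, and we put $[x,x\rangle=\langle x,x]=1$. Two facts are immediate from the definition.

- **(S1)** $\langle x,z\rangle=\langle x,y\rangle W(y)\langle y,z\rangle$ for $x<y<z$ in $D$.
- **(S2)** Non-empty open intervals $J$ and $J+\tau$ carry the same colours and values of $W$ at corresponding points if and only if $\tau\in\Lambda_0$ and $J\cap E_\tau=\emptyset$.

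**Lemma 4.6.** There are a free frame $F$, a letter $a$, and $u_1,\dots,u_n,z\in N(F)$ with $u_1\cdots u_nz=z\,au_1\cdots au_n$.

*Proof.* Choose positive integers $e_0,\dots,e_{d-1}$ with sum $n$, and let $D=\Lambda$. Put $W(x)=a^{e_j}$ if $x\in\Lambda^+$ has the colour of $j$, and $W(x)=1$ if $x\notin\Lambda^+$.

Let $\tau=q+\sqrt2\in\Lambda_0$. Since $E_{-\tau}=\mathbb Z$, the segment $v_j=\langle j,j+1\rangle$ equals $\langle j-\tau,j+1-\tau\rangle$. Since $E_d=\emptyset$, the word $z=[-\tau,0\rangle$ equals $[d-\tau,d\rangle$. Splitting $[-\tau,d\rangle$ at $d-\tau$ and at $0$, respectively, gives
$$v_0\cdots v_{d-1}\,z=z\,a^{e_0}v_0\cdots a^{e_{d-1}}v_{d-1}.$$
Let the sequence $u_1,\dots,u_n$ consist of the $v_j$, each preceded by $e_j-1$ copies of $1$. ∎

From now until the end of Proposition 4.13, let $N$ be the monoid of an arbitrary free frame $(\Sigma^*,D,W)$.

**Lemma 4.7.** $N$ is a Levi monoid.

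*Proof.* By Lemma 2.3 it suffices to show that $u'=uw$, with $u,u'\in N$ and $w\in R(\Sigma^*)$, implies $w\in N$. Write $u'$ as an alternating product of blocks and segments. Suppose that $u$ ends in the interior of one of these segments, at the point corresponding to $y\in\mathbb R$. Comparing the colours just before this point shows that $y$ has the colour of the right endpoint of the last segment of $u$. Hence $y\in D$, and we can split the segment by (S1). So we may assume that $u$ ends in one of the displayed blocks. Then $w$ is a suffix of that block followed by the rest of the product. ∎

A *piece* is a letter, or a factor other than $1$, in $N$, of a segment of length at most $1$. By the last proof, a piece of positive length has the form $c\langle x,y\rangle c'$, where $c$ and $c'$ are factors of values of $W$. The *size* $\|u\|$ is the least number of pieces with product $u$. A factor of $u$ has size at most $\|u\|$.

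**Lemma 4.8.** There is a constant $b$ such that the following hold for all $u\in N$.

1. If $u=\gamma_1\cdots\gamma_t$, all $\gamma_i\ne1$, and the $\gamma_i$ of positive length take at most $s$ distinct values, then $t\le b\|u\|$.
2. An element of size $2$ has at most $b\|u\|$ occurrences in $u$.

*Proof.* Let $\beta\ge1$ bound the number of letters in a value of $W$. Suppose that a piece has the same colours and blocks on two open intervals of length $\ell$ that differ by a shift $\tau>0$. By (S2) and Lemma 4.4,
$$\tau>2s\ell.\tag{$\dagger$}$$

For (1), first let $u$ be a piece. Suppose that $\gamma_i=\gamma_j$ with $i<j$, and that their length $\ell$ is positive and maximal among $\gamma_i,\dots,\gamma_j$. Then $L=|\gamma_i\cdots\gamma_{j-1}|>2s\ell$. By $(\dagger)$, a value of length $\ell'>0$ occurs at most $L/(2s\ell')+1$ times among $\gamma_i,\dots,\gamma_{j-1}$. It therefore contributes less than $L/s$ to their total length. This is impossible with at most $s$ values.

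Thus, in any run of consecutive $\gamma_i$, a value of maximal positive length occurs only once. Splitting at this occurrence and arguing by induction on the number of values, we see that fewer than $2^s$ of the $\gamma_i$ have positive length. A run of factors of length $0$ lies in one block and has at most $\beta$ members. Hence $t<2^s(\beta+1)$.

For general $u\neq 1$, fix a shortest factorization into pieces. All but at most $\|u\|-1$ of the $\gamma_i$ lie inside one of these pieces. Hence $t\le2^s(\beta+1)\|u\|$.

For (2), we first count the occurrences of a piece $p$ that contain a given position of $u$, endpoints included. If $|p|=0$, there are at most $\beta+1$. If $|p|=\ell>0$, an occurrence is determined by the real point at which it starts. Two occurrences at distance $\tau<\ell$ give a repetition of length $\ell-\tau$ inside $p$, so $\tau>\ell/2$ by $(\dagger)$. Hence there are at most three.

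An element $pp'$ of size $2$ is not a factor of a piece. Each of its occurrences therefore contains one of the cut positions of a shortest factorization of $u$. This position lies in the corresponding occurrence of $p$ or of $p'$. So there are at most $2(\beta+3)\|u\|$ occurrences. ∎

The second part of the lemma allows us to bound the size of existential witnesses.

**Lemma 4.9.** Let $\theta(X,\vec Y)$ be a quantifier-free monoid formula with parameters in $N$, and let $e\in\mathbb N$. There is a $B$ such that, whenever $\|u\|\le e$ and $N\models\exists\vec Y\,\theta(u,\vec Y)$, there are witnesses of size at most $B$.

*Proof.* Fix $u$ and some witnesses. In this proof "bounded" means bounded in terms of the frame, $\theta$ and $e$.

We first remove disequations. If $v\ne v'$, then up to symmetry one of the following holds:

- $v=v'pz$ for a piece $p$;
- $v=wpz$ and $v'=wp'z'$ for pieces $p,p'$, neither of which is a prefix of the other.

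This follows by induction on $\|v\|+\|v'\|$: if the first pieces of shortest factorizations are comparable, cancel the one that is a prefix of the other. Conversely, either condition implies $v\ne v'$.

Take the equations occurring in $\theta$ that are true at the witnesses. For each false one take equations as above, with $p,p'$ as coefficients and new unknowns for $w,z,z'$. Write $u$ and the parameters as shortest products of pieces. We obtain a system of equations of bounded length, with pieces as coefficients, together with a solution. Every solution of the system provides witnesses for $\theta$. Replace each unknown whose value has size at most $1$ by that value, and identify the remaining unknowns with their values.

For each unknown $Y$, let $f_Y$ and $g_Y$ be the products of the first two and of the last two pieces of a shortest factorization. They have size exactly $2$. Among all these elements, call *markers* those that are minimal under the factor relation. Every $f_Y$ and $g_Y$ contains a marker. By minimality and Lemma 2.3, no occurrence of a marker properly contains another.

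Cut $Y$ at the starting positions of all occurrences of markers in $Y$:
$$Y=\alpha_Y\,y_1\cdots y_j\,\omega_Y.$$
The part $\alpha_Y$ before the first cut is a prefix of $f_Y$, and the part $\omega_Y$ after the last cut is a suffix of $g_Y$. Regard $\hat Y=(y_1,\dots,y_j)$ as a word over the alphabet $N\setminus\{1\}$. When $Y$ occurs in a longer element, no additional marker starts between its first and last cuts. Such an occurrence would extend beyond $Y$ and would properly contain the last occurrence inside $Y$.

Now consider one side $w_0Y_1w_1\cdots Y_rw_r$ of an equation, where the $w_i$ are products of coefficients. Cut its value at all starting positions of markers. The resulting sequence of non-trivial factors has the form
$$z_0\hat Y_1z_1\cdots\hat Y_rz_r,$$
where $z_i$ is a factorization of $\omega_{Y_i}w_i\alpha_{Y_{i+1}}$, with $\omega$ omitted for $i=0$ and $\alpha$ omitted for $i=r$. This element has bounded size. The markers starting in it lie in a factor whose size is larger by at most $2$. By Lemma 4.8(2), $z_i$ therefore has bounded length, and its entries have bounded size.

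The two sides of an equation yield the same sequence. Hence the $\hat Y$ solve a system of equations of bounded length in a free monoid, with coefficients $z_i$. Erasing the letters that occur in no coefficient preserves solutions, and up to renaming there are only finitely many such systems. So there is a solution of bounded length over the letters of the coefficients. Multiply out the word assigned to $\hat Y$ in $N$, and place it between $\alpha_Y$ and $\omega_Y$. This solves the original system with elements of bounded size. ∎

We now fix a non-principal ultrafilter $\mathcal U$ on $\mathbb N$ and take the ultrapower of $N$ and $\mathbb R$, together with all the notions defined above. We write $\xi\approx\eta$ if $\xi-\eta$ is infinitesimal. Let $I\subseteq N^{\mathcal U}$ be the submonoid of the elements that have finite size and length $\approx0$. It contains $\Sigma$ and is closed under factors.

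**Lemma 4.10.** Any set $G$ of at most $s$ elements of $I$ lies in a submonoid of $I$ that is freely generated by a countable set $\Sigma'\supseteq\Sigma$.

*Proof.* Consider a set $\Gamma\subseteq I\setminus\{1\}$ with at most $s$ elements, together with factorizations of the members of $G$ over $\Sigma\cup\Gamma$ in which every member of $\Gamma$ is used. One example is $\Gamma=G\setminus\{1\}$. By Lemma 4.8(1) and Łoś's theorem, the total number of factors is bounded. Make a choice that maximizes it.

Suppose that $\gamma=\gamma'\gamma''$ for distinct $\gamma,\gamma'\in\Sigma\cup\Gamma$. Letters are atoms, so $\gamma\in\Gamma$. Replacing $\gamma$ by $\gamma''$ in $\Gamma$, and by $\gamma'\gamma''$ in the factorizations, increases the number of factors. Hence no member of $\Sigma'=\Sigma\cup\Gamma$ is a prefix of another. Since $N^{\mathcal U}$ is a Levi monoid, $\Sigma'$ generates freely. ∎

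Next we describe elements of $N^{\mathcal U}$ as real words whose blocks lie in $I$.

**Definition 4.11.** A *widening* consists of a union $D'\supseteq D$ of finitely many colours and three maps $x\mapsto x^-,x^0,x^+$ from $D'$ to $D^{\mathcal U}$. The maps commute with translations by $\Lambda_0$ and satisfy
$$x^-\le x^0\le x^+,\qquad x^-\approx x\approx x^+,\qquad x^0=x\ \text{ for }x\in D.$$
For $x\in D'$ we define the following elements of $I$:
$$l_x=[x^-,x^0\rangle,\qquad r_x=\langle x^0,x^+],\qquad W'(x)=l_x\,W(x^0)\,r_x.$$
Outside $D'$ we put $W'(x)=1$.

**Lemma 4.12.** For every widening, $l_x$ and $r_x$ depend only on the colour of $x$, and $F'=(I,D',W')$ is a frame. There is an injective homomorphism $h:N(F')\to N^{\mathcal U}$ that fixes $I$ and sends each segment $\langle x,y\rangle'$ of $F'$ to $\langle x^+,y^-\rangle$. It satisfies $|h(u)|\approx|u|$, and its image contains $N$.

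*Proof.* Let $\tau\in\Lambda_0$. Since $E_\tau$ meets bounded intervals in finite sets, the finite points of $E_\tau^{\mathcal U}$ are standard. Thus a point $\xi\approx x$ lies in $E_\tau^{\mathcal U}$ only if $\xi=x=x^0\in\Lambda$. It follows that $l_x=l_{x+\tau}$ and $r_x=r_{x+\tau}$, and by cancellation that $F'$ is a frame. For $x<y$ in $D'$ it also follows that
$$(x^+,y^-)\cap E_\tau^{\mathcal U}=(x,y)\cap E_\tau.\tag{$\ddagger$}$$

Consider expressions $e=c_0\sigma_1c_1\cdots\sigma_jc_j$, where the $c_i$ lie in $I$ and the $\sigma_i$ are segments of $F'$ with specified endpoints. Such an expression has a value $v(e)\in N(F')$ and a prescribed image $h(e)\in N^{\mathcal U}$, and $|h(e)|\approx|v(e)|$. Splitting a segment by (S1) changes neither. We show that
$$v(e)=v(e')\iff h(e)=h(e')$$
by induction on the total number of segments. Assume one of the two equalities. If one expression has no segment, then by comparing lengths neither has the other, and we are done. Otherwise write
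$$e=c\,\langle x,y\rangle'\,e_1,\qquad e'=c'\,\langle x+\tau,y'\rangle'\,e_1'.$$

We claim that $\tau\in\Lambda_0$ and $c=c'$. If $v(e)=v(e')$, compare the colours and blocks at $0$. If $h(e)=h(e')$, the images of the two first segments overlap in an interval of non-infinitesimal length. On this interval their coordinates differ by
$$\rho=\big((x+\tau)^+-|c'|\big)-\big(x^+-|c|\big)\approx\tau,$$
where lengths are taken in $N^{\mathcal U}$. By (S2) and Lemma 4.4(1), $\rho$ lies in $\Lambda_0^{\mathcal U}$ and has finite height. Since $\rho$ is itself finite, it is standard. Hence $\rho=\tau\in\Lambda_0$. Now $(x+\tau)^+=x^++\tau$ gives $|c|=|c'|$. As the first block of a segment is $1$, both $c$ and $c'$ are the restriction of $h(e)$ to $[0,|c|]$. This proves the claim.

By symmetry assume $y+\tau\le y'$. Splitting the first segment of $e'$ if necessary, we may assume $y'=y+\tau$. The assumed equality, together with (S2) and $(\ddagger)$, implies $(x,y)\cap E_\tau=\emptyset$. Therefore the two first segments have both the same value and the same image. We cancel them, together with $c$, and apply the induction hypothesis to $e_1$ and $e_1'$.

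Thus $h$ is a well-defined injective homomorphism. Its image contains $\Sigma$, and $h(r_x\langle x,y\rangle'l_y)=\langle x,y\rangle$ for $x<y$ in $D$. ∎

We can now carry out one step of the construction. Call a monoid formula $\psi(X)$ *admissible* if it has one of the forms
$$\exists Y_0\dots Y_k\,(p=Y_0X\wedge\theta),\qquad\exists Y_0\dots Y_k\,(p=XY_0\wedge\theta),$$
where $p$ is a parameter and $\theta$ is quantifier-free with arbitrary parameters. A solution of $\psi$ is *minimal* if no other factor of it is a solution.

**Proposition 4.13.** Let $\psi$ be an admissible formula with parameters in $N$ that has a solution in $N$. Then $N$ embeds as an existentially closed submonoid into the monoid $N'$ of a free frame in which $\psi$ has a minimal solution.

*Proof.* Let $\mu$ be the infimum of the lengths of the solutions in $N$. All solutions have size at most $\|p\|$. By Lemma 4.9 and Łoś's theorem, there are $u_1,\dots,u_{k+2}\in N^{\mathcal U}$ of finite size that satisfy the matrix of $\psi$, where $u_1$ is the value of $X$ and $|u_1|\approx\mu$.

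*The first widening.* Each $u_i$ is a product of elements of $I$ and of segments $\langle\xi,\eta\rangle$ of non-infinitesimal length at most $1$. Translation by a multiple of $d$ does not change a segment, so we may assume that all these endpoints are finite. Let $D'$ consist of $D$ and the colours of their standard parts.

For each colour $\lambda\subseteq D'$, collect the finitely many infinitesimals $\xi-x$, where $\xi$ is one of these endpoints and has standard part $x\in\lambda$. Add $0$ if $\lambda\subseteq D$. On $\lambda$, let $x^--x$ be the least and $x^+-x$ the greatest of these numbers. Let $x^0-x$ be one of them, namely $0$ if $\lambda\subseteq D$. This defines a widening. Let $F'$ and $h$ be as in Lemma 4.12.

If $\langle\xi,\eta\rangle$ is one of our segments and $x,y$ are the standard parts of $\xi,\eta$, then
$$\langle\xi,\eta\rangle=\langle\xi,x^+]\;\langle x^+,y^-\rangle\;[y^-,\eta\rangle.$$
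Hence $u_i=h(v_i)$ for some $v_i\in N(F')$. The $v_i$ satisfy the matrix of $\psi$, with the parameters pulled back along $h$, and $|v_1|=\mu$.

*The second widening.* Every block of an element of $N(F')$ has a left and a right colour. Inside a segment, both are the colour of the point. Between two segments, they are the colours of the adjacent endpoints. The first block has no left colour and the last block has no right colour. These notions depend only on the colouring of the word.

Call a colour *active* if it is the right colour of the first block, or the left colour of the last block, of some $v_i$. There are at most $2(k+2)$ active colours. Define a second widening by resetting $x^-=x^+=x^0$ on the inactive colours of $D'$. Let $F''=(I,D',W'')$ be its frame and $h''$ its embedding. Below, $l_\lambda$ and $r_\lambda$ always refer to the first widening.

Let $G\subseteq I$ consist of the first and last blocks of the $v_i$, and of the elements $l_\lambda,r_\lambda$ for active $\lambda$. It has at most $6(k+2)=s$ members. Fix factorizations of the parameters into letters and segments. Let $H$ be the monoid generated by $G$, the letters in these factorizations, and the letters in the values of $W$. Then $W''$ takes its values in $H$. Since $H$ is finitely generated and letters are atoms, $\Sigma\setminus H$ is infinite.

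*Moving the solution.* Put $\bar l_\lambda=l_\lambda$ and $\bar r_\lambda=r_\lambda$ for inactive $\lambda\subseteq D'$. For all other colours, and for a missing colour, put $\bar l_\lambda=\bar r_\lambda=1$. Call a block with left colour $\lambda$ and right colour $\lambda'$ *regular* if it equals $\bar l_\lambda\,c\,\bar r_{\lambda'}$ for some $c\in H$. By cancellation its *core* $c$ is unique. An interior block $W'(x)$ of a segment is regular with core $W''(x)$.

Let $Q\subseteq N(F')$ be the monoid generated by $H$, the $v_i$, and the elements $r_x\langle x,y\rangle'l_y$ with $x<y$ in $D$. It contains the parameters. All blocks of these generators are regular, except possibly finitely many interior blocks of the $v_i$. In a product, a regular last block and a regular first block merge into a regular block whose core is the product of the two cores. The other blocks keep their values and their left and right colours. Hence all elements of $Q$ have regular first and last blocks, and their irregular blocks take only finitely many values.

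Assign distinct letters from $\Sigma\setminus H$ to these values. Define $\Phi:Q\to N(F'')$ by replacing each regular block by its core and each irregular block by the letter assigned to it, keeping lengths and colours. By the previous paragraph, $\Phi$ is a homomorphism. It is injective, because a block can be recovered from its image and its left and right colours. Moreover, $\Phi$ fixes $H$ and sends the $h$-preimage of a segment of $N$ to its $h''$-preimage. Thus the $\Phi(v_i)$ satisfy the matrix of $\psi$, with the parameters pulled back along $h''$.

*The new frame.* By Lemma 4.10, $G$ lies in a free submonoid $\Sigma'^*\subseteq I$ with $\Sigma\subseteq\Sigma'$. Then $H\subseteq\Sigma'^*$, and $(\Sigma'^*,D',W'')$ is a free frame. Its monoid $N'\subseteq N(F'')$ contains the $\Phi(v_i)$ and the $h''$-preimage of $N$. Identifying $N'$ with its image under $h''$, we have $N\subseteq N'\subseteq N^{\mathcal U}$. Hence $N$ is existentially closed in $N'$.

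Every solution of $\psi$ in $N^{\mathcal U}$ has length at least $\mu$. Since $h''$ changes lengths only infinitesimally, the same holds in $N'$. The solution $\Phi(v_1)$ has length $\mu$, so by Lemma 2.3 only finitely many of its factors are solutions. One of them is minimal. ∎

*Proof of Theorem 4.3.* Start with the monoid of Lemma 4.6 and apply Proposition 4.13 repeatedly. All stages are countable. We can therefore build a chain of length $\omega$ in which every admissible formula with parameters from some stage is considered at a later stage, and is treated there if it has a solution. Let $M$ be the union of the chain.

The monoid $M$ is a Levi monoid, and every stage is existentially closed in it. An admissible formula with a solution in $M$ thus has one at the stage where it is considered, and has a minimal one at the next stage. That no other factor is a solution is a universal statement, so it remains true in $M$. Hence every admissible formula that has a solution in $M$ has a minimal solution in $M$.

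Interpret the lists as the members of $M$ and the elements as the atoms of $M$. Interpret $\mathit{nil}$ as $1$, and both $\mathit{cons}$ and concatenation as multiplication. If $au=a'u'$ for atoms $a,a'$, then $a$ and $a'$ are comparable prefixes. Hence $a=a'$ and $u=u'$. The other axioms of $T_1$ are immediate. The letter $a$ of Lemma 4.6 remains an atom, so $M$ refutes $C_n$.

Once its parameters are fixed, an $\exists^k$ formula becomes an existential monoid formula with at most $k$ quantifiers. So does the negation of a $\forall^k$ formula. Furthermore, every $p\neq1$ begins with an atom, namely a minimal solution of $\exists Y_0(p=XY_0\wedge X\ne1)$. Symmetrically, it ends with an atom.

Let $\varphi\in\forall^k$ satisfy the premises of $m$-step induction, and suppose $\neg\varphi(p)$. Let $u$ be a minimal solution of
$$\exists Y_0\,(p=Y_0X\wedge\neg\varphi(X)).$$
By the base cases, $u$ is not a product of fewer than $m$ atoms. Hence $u=a_1\cdots a_mu'$ with atoms $a_i$. By the induction step, $u'$ is also a solution. This contradicts minimality.

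Finally, let $\varphi\in\exists^k$ satisfy the premises of one-step induction, and let $p\in M$. The formula
$$\exists Y_0\,(p=XY_0\wedge\varphi(Y_0))$$
has the solution $p$, so it has a minimal solution $u$. If $u\neq1$, then $u=u'a'$ for an atom $a'$, and by the induction step $u'$ is also a solution. Thus $u=1$, and $\varphi(p)$ holds. ∎

Together with Lemma 4.2 we obtain the following.

**Corollary 4.14.** The least $k$ such that $T_1+\forall^k\text{-IND}\vdash C_n$ satisfies $n/500-2<k\le2n+2$. In particular, the hierarchy of the theories $T_1+\forall^k\text{-IND}$ does not collapse, even on single disequations.

The exclusion of element quantifiers is essential to this proof. The stages are existentially closed only as monoids. A segment has no first letter at its own stage but acquires one later, so existential statements about letters do not pass down the chain.

## 5 Conclusion

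We have extended both lower bounds of [5] to quantified induction formulas. For big-step induction, Theorem 3.2 gives the exact cost of a reduction by conjunctions of universally quantified clauses. In that setting, no number of quantifiers compensates for a missing conjunct.

For concatenation, Theorem 4.3 shows that the incompleteness found in [5] persists under every fixed bound on the number of quantified list variables. Consider a prover that stays in the language $\mathcal L_1$ and forms its induction formulas by universally quantifying boundedly many list variables in quantifier-free formulas. It fails on some true disequation, however large its induction formulas are and however deeply it nests inductions.

Several questions remain. The main one is whether a bounded number of quantifiers is still insufficient when they may also range over elements. Our model has infinitely many elements, so the case of a fixed finite element domain is not covered either. Finally, $C_n$ is easy to prove once a length function and addition are available. It would be interesting to know which auxiliary functions remove the need for unboundedly many quantifiers in proofs of pure concatenation statements.
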